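# Exactness of the finite-temperature first-step replica-symmetry-broken cavity solution of the vertex cover problem on random regular graphs of large degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertex-cover problem on a random graph, equivalently the hard-core lattice gas, is a standard model of a glass. The cavity method describes its low-temperature phase by a first-step replica-symmetry-broken (1RSB) solution. For random regular graphs of every sufficiently large degree $K$, we prove that (1) the 1RSB free energy is exact at every positive temperature below the Kauzmann temperature, and (2) for Parisi parameters in an explicit interval, the 1RSB complexity, where it is non-negative, gives the exponential number of macrostates. The required lower bound on $K$ does not depend on the temperature. The proof rests on nonlinear versions of the type-I and type-II stability tests.

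## I. INTRODUCTION

A vertex cover of a graph is a set of vertices that meets every edge. Its complement is an independent set, so the vertex-cover (VC) problem at temperature $T$ is the hard-core model at fugacity $e^{1/T}$. On sparse random graphs it has been studied extensively by the replica and cavity methods [1–3]. When the replica-symmetric (RS) solution fails, the 1RSB solution describes the system as a collection of uncorrelated macrostates with no internal structure. This description can fail in turn: macrostates may aggregate (type-I instability) or fragment (type-II instability) [4, 5].

Zhang, Zeng and Zhou [6] tested these instabilities numerically on random regular graphs. For degree $K=20$ their equilibrium 1RSB solution passed the type-II test at intermediate temperatures, but not at the lowest ones. They performed the type-I test only at $T=0$. They suggested that one step of symmetry breaking suffices at large degree when $T$ is not too low. Barbier, Krzakala, Zdeborová and Zhang [7] later found the zero-temperature solution to be stable for $K\ge20$.

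Explicit formulas have been proved at the two ends of the temperature axis. At large $K$, Bhatnagar, Sly and Tetali [8] established the RS description almost down to the Kauzmann temperature $T_K$. Chen, Wang and Zhang [9] showed that the RS free energy is correct above a single threshold $T_K$ and incorrect below it. At $T=0$ the 1RSB ground-state energy was proved by Ding, Sly and Sun [10] for large $K$, and by Csóka and Harangi [11] for all $K\ge20$.

For $0<T<T_K$ the free energy is known to converge [12], to satisfy the one-sided 1RSB bound [13], and to solve an infinite-dimensional variational problem [14]. For a class of diluted models with Poisson degrees, it has also been identified as an optimum over all finite numbers of symmetry-breaking steps [15]. These results do not determine how many steps are needed.

In this paper we prove that, for large $K$, one step gives the exact free energy throughout $0<T<T_K$. We also obtain the complexity. The closest earlier result is that of Sly, Sun and Zhang [16] on the number of solutions of random regular NAE-SAT. As they do, we compute two moments of Monasson's sum [17] of the $m$-th powers of the macrostate weights. Their proof encodes each cluster by frozen variables and finite free components. At positive temperature no vertex is strictly frozen, and we use no such encoding.

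We define macrostates through the overlap gap of large independent sets [18, 19]. We then compute the two moments by adding one vertex at a time, adapting the cavity arguments of Refs. [14, 20, 21]. The main new steps are two contraction estimates that are uniform in $T$. One shows that a macrostate does not fragment. The other shows that two distinct macrostates are uncorrelated.

Section II contains the definitions, and Sec. III states the cavity solution and the theorems. Section IV proves the two stability results. Section V deduces the theorems and takes the zero-temperature limit, and Sec. VI concludes. The two appendices prove the counting estimates and justify the cavity operations.

## II. DEFINITIONS

The random regular graph has $N$ vertices with $K$ half-edges each, paired uniformly at random. A vertex with a loop must be covered. The graph is simple with probability bounded away from zero [22], so statements that hold with high probability also hold for the uniform simple $K$-regular graph.

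We describe a cover by its set $\sigma$ of uncovered vertices, which is an independent set. With $\beta=1/T$ and $\lambda=e^\beta$, the free energy $F$ is defined by

$$e^{-\beta F}=e^{-\beta N}\,\Xi,\qquad \Xi=\sum_{\sigma\text{ independent}}\lambda^{|\sigma|}. \tag{1}$$

For a family $\gamma$ of independent sets, $\Xi(\gamma)$ is the sum restricted to $\gamma$, and $\mu_\gamma$ is the Gibbs measure conditioned on $\gamma$. The set of neighbors of a vertex set $B$ is $\partial B$. We put

$$k=K-1,\quad L=\log K,\quad \alpha=2L/K,\quad \rho=10^{-3},\quad\delta=10^{-6},\quad\varepsilon_0=10^{-7}.$$

Sizes are measured by $\|B\|=|B|/(\alpha N)$. For $j=1,2,3$, let $\Omega_j$ be the family of independent sets with $\big|\|\sigma\|-1\big|\le j\delta$. Join $\sigma,\tau\in\Omega_2$ when their distance $\|\sigma\triangle\tau\|$ is at most $1/2$. The connected components of $\Omega_2$ are the *macrostates*.

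We consider inverse temperatures $\beta$ and Parisi parameters $m$ with

$$(1-\varepsilon_0)L\le\beta<\infty,\qquad m\in I:=\{m\le1:\ |m\beta/L-1|\le2\varepsilon_0\}, \tag{2}$$

and we write $y=m\beta=(1+t)L$.

Throughout, $K$ exceeds a sufficiently large absolute constant. The symbol $o_K(1)$ denotes a quantity that vanishes as $K\to\infty$, uniformly in $\beta$ and $m$. The symbol $o(1)$ refers to $N\to\infty$ with the other parameters fixed, and $N$ is always large in terms of those parameters.

## III. THE FIRST-STEP REPLICA-SYMMETRY-BROKEN CAVITY SOLUTION

### A. The cavity equations at finite temperatures

The RS prediction for $N^{-1}\log\Xi$ is $\phi_{RS}(\beta)$, where

$$\phi_{RS}(y)=\log(1+b_0)-\frac{K-2}{2}\log\Big[1-\frac{b_0^2}{(1+b_0)^2}\Big],\qquad b_0(1+b_0)^k=e^y,\quad b_0>0. \tag{3}$$

The 1RSB order parameter is the distribution $Q$, over macrostates, of the cavity cover ratio $\pi\in[0,1]$. Let $\pi_1,\pi_2,\dots$ be independent with law $Q$. The cavity equation [2, 6] requires that, for every bounded measurable $\psi$,

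$$\int\psi\,dQ=\frac1{Z_c}\,\mathbb E\Big[(1+x)^m\,\psi\Big(\frac1{1+x}\Big)\Big],\qquad x=\lambda\pi_1\cdots\pi_k,\quad Z_c=\mathbb E(1+x)^m. \tag{4}$$

The associated functional is

$$\mathcal P(m,Q)=\log Z_v-\frac K2\log Z_e, \tag{5}$$

where

$$Z_v=\mathbb E(1+\lambda\pi_1\cdots\pi_K)^m,\qquad Z_e=\mathbb E\big[1-(1-\pi_1)(1-\pi_2)\big]^m.$$

To single out the non-trivial solution, we call $Q$ *admissible* if

$$\int\pi^{m/2}\,dQ\le\kappa:=1-0.9\,\alpha. \tag{6}$$

### B. Free energy and complexity

**Theorem 1.** *There is an absolute constant $K_0$ such that the following hold for all $K\ge K_0$ and all finite $\beta\ge(1-\varepsilon_0)\log K$.*

*(a) For each $m\in I$, Eq. (4) has exactly one admissible solution $Q_m$. The function $\Phi(m)=\mathcal P(m,Q_m)$ is convex and continuously differentiable on $I$.*

*(b) In probability,*

$$\lim_{N\to\infty}\frac1N\log\Xi=\min_{m\in I}\frac{\Phi(m)}m. \tag{7}$$

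*(c) Let $\Sigma(m)=\Phi(m)-m\Phi'(m)$. Every minimizer $m^*$ in Eq. (7) either equals $1$ and has $\Sigma(1)\ge0$, or is an interior point of $I$ with $\Sigma(m^*)=0$. Moreover,*

$$m^*\beta=\min\Big\{\beta,\ \log\frac{e^2K}{2\log K}\Big\}+o_K(1).$$

In the language of Ref. [6], $1-\Phi(m)/y$ is the grand free energy density and $\Sigma$ is the complexity. Equation (7) says that $F/N$ converges to the maximum of the grand free energy density over $I$.

**Theorem 2.** *Under the assumptions of Theorem 1, let $m$ be an interior point of $I$ with $\Sigma(m)\ge0$, and let $\epsilon>0$. With high probability, the number $\mathcal N$ of macrostates $\gamma$ with $N^{-1}\log\Xi(\gamma)\ge\Phi'(m)-\epsilon$ satisfies*

$$e^{N(\Sigma(m)-\epsilon)}\le\mathcal N\le e^{N(\Sigma(m)+2\epsilon)}.$$

By Theorem 1.8(1) of Ref. [9], $N^{-1}\log\Xi$ converges in probability to $\phi_{RS}(\beta)$ for $T>T_K$ and fails to do so for $T<T_K$. The threshold satisfies $e^{1/T_K}=(1+o_K(1))\,e^2K/(2\log K)$. The range (2) therefore contains the whole glass phase and overlaps the RS phase, so the free energy is now determined at all temperatures for large $K$. The proofs of Theorems 1 and 2 do not use Ref. [9].

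## IV. STABILITY OF THE FIRST-STEP REPLICA-SYMMETRY-BROKEN SOLUTION

In this section we fix $\beta$ and $m$ as in Eq. (2). We treat $r=1$ and $r=2$ macrostates at the same time.

### A. The cavity equation for one and two macrostates

We use the variable $u=\pi^{m/2}$ and the function $h(w)=(1+w^{2/m})^{m/2}$. For $w\ge0$ and $0<m\le1$,

$$\max(1,w)\le h,\qquad h^2\le1+w^2,\qquad0\le h'\le1,\qquad|(h^2)'-2w|\le2. \tag{8}$$

The last bound follows from $(h^2)'=2w\,[w^{2/m}/(1+w^{2/m})]^{1-m}$, which gives $0\le2w-(h^2)'\le2w/(1+w^{2/m})$.

Let $Q$ be a law on $[0,1]^r$. Draw $k$ independent vectors $(u_{j,a})_{a\le r}$ from $Q$, and put $w_a=e^{y/2}\prod_ju_{j,a}$. Define

$$\mathcal F_rQ(\psi)=\frac1{Z(Q)}\,\mathbb E\Big[\prod_{a\le r}h(w_a)^2\ \psi\Big(\frac1{h(w_1)},\dots,\frac1{h(w_r)}\Big)\Big], \tag{9}$$

where $Z(Q)$ is the normalization. In the variable $u$, Eq. (4) reads $Q=\mathcal F_1Q$.

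We call $Q$ admissible if $Q(u_a)\le\kappa$ for each $a$ and, when $r=2$, also $Q(u_1u_2)\le\kappa^2$. For $r=1$ this is Eq. (6). In the formulas below we set $w_2=0$ when $r=1$.

Suppose that the $w_a$ are formed from at least $k-1$ independent vectors with admissible laws, not necessarily equal. Since $\kappa^{k-1}\le K^{-1.79}$ and $e^y\le K^{1.001}$,

$$\mathbb E\big[w_1(1+w_2^2+w_1w_2^2)\big]\le e^{y/2}\kappa^{k-1}+2e^{2y}\kappa^{2(k-1)}\le K^{-5/4}. \tag{10}$$

Similarly $\mathbb Ew_a^2\le K^{-3/4}$. Hence $1\le Z(Q)\le3/2$ for admissible $Q$.

### B. Graphs with cavities

For $KN-M$ even, choose an ordered list of $M$ distinct half-edges uniformly, and pair the remaining half-edges uniformly. The $M$ unpaired half-edges are the *cavities*, and we call the resulting graph $\mathcal G_{N,M}$. Put

$$Y_r=\sum_{\gamma_1,\dots,\gamma_r\text{ distinct}}\ \prod_{a\le r}\Xi(\gamma_a)^m,\qquad A_r(N,M)=\mathbb E\,Y_r(\mathcal G_{N,M}), \tag{11}$$

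where the sum is over macrostates. The *reweighted law* $P_{N,M}$ gives a tuple $(G,\gamma_1,\dots,\gamma_r)$ probability proportional to $\Pr(G)\prod_a\Xi(\gamma_a)^m$. Its expectation is denoted by $E_{N,M}$.

Let $n_i=1$ if the vertex carrying cavity $i$ is uncovered. Let $n_i=0$ otherwise, and also for $i>M$. Write $\mu^a$ for the law of $(n_i)_{i\ge1}$ under $\mu_{\gamma_a}$. Then $\boldsymbol\mu=(\mu^1,\dots,\mu^r)$ is a random element of a compact space.

Let $\mathfrak L$ be the set of weak limit points of the law of $\boldsymbol\mu$ under $P_{N,M}$, as first $N\to\infty$ and then $M\to\infty$. This set is non-empty. Every $\mathbb P\in\mathfrak L$ is exchangeable, meaning invariant under finite permutations of the cavities.

We use two operations on a measure $\mu$.

- *Adding an edge.* Put $z_E(\mu)=\mu(n_1n_2=0)$. Let $\mathsf E\mu$ be $\mu$ conditioned on $n_1n_2=0$.
- *Adding a vertex.* Introduce a new variable $n_0$. Give $n_0=0$ weight $1$, and give $n_0=1$ weight $\lambda\mathbf 1\{n_1=\dots=n_k=0\}$. The total weight is $z_V(\mu)=1+\lambda\mu(n_1=\dots=n_k=0)$. Let $\mathsf V\mu$ be the resulting normalized law of $(n_0,n_{k+1},n_{k+2},\dots)$.

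For a law $\mathbb P$ of $\boldsymbol\mu$, let $\mathsf V\mathbb P$ be the law of $(\mathsf V\mu^a)_a$ after reweighting $\mathbb P$ by $\prod_az_V(\mu^a)^m$. Finally, let $\mathcal T$ be the tail $\sigma$-field of $(n_i)$, and put

$$q_i^a=\mu^a(n_i=0\mid\mathcal T),\qquad\bar u_{i,a}=\big(\operatorname{ess\,sup}_{\mu^a}q_i^a\big)^{m/2}.$$

The following proposition is proved in Appendix B.

**Proposition 3.** *(a) For fixed $M\ge2$ and $M\ge k$, respectively,*

$$\frac{A_r(N,M-2)}{A_r(N,M)}=E_{N,M}\prod_az_E(\mu^a)^m+o(1),$$

$$\frac{A_r(N+1,M-k+1)}{A_r(N,M)}=E_{N,M}\prod_az_V(\mu^a)^m+o(1).$$

*Both ratios stay bounded away from $0$ and $\infty$. Moreover, $\mathsf V\mathfrak L=\mathfrak L$.*

*(b) Under every $\mathbb P\in\mathfrak L$, almost surely, $\mu^a(n_i=0\mid n_l,\ l\ne i)=q_i^a\ge1/(1+\lambda)$. In particular, the $n_i$ are independent given $\mathcal T$.*

*(c) Under every $\mathbb P\in\mathfrak L$, the limiting empirical law of the exchangeable sequence $(\bar u_{i,1},\dots,\bar u_{i,r})_{i\ge1}$ is almost surely admissible.*

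### C. Type-II stability

If a macrostate fragmented, the functions $q_i^a$ would vary from one fragment to another. We show that they do not. The proof uses a fractional moment, in the spirit of Ref. [23]. Taking the exponent equal to $m$ absorbs the reweighting factor and makes the estimate uniform in $T$.

**Proposition 4.** *Under every $\mathbb P\in\mathfrak L$, each $\mu^a$ is almost surely a product measure.*

*Proof.* By symmetry it suffices to treat $\mu=\mu^1$. Let $q_i$ and $q_i'$ be the values of $q_i^1$ at two independent samples from $\mu$, and define

$$\Delta_i=\Big\|\sqrt{q_i(1-q_i')}-\sqrt{q_i'(1-q_i)}\Big\|_{L^2(\mu\otimes\mu)}\le1.$$

For $q\ne q'$ we have

$$\Big|\sqrt{q(1-q')}-\sqrt{q'(1-q)}\Big|=\frac{|q-q'|}{\sqrt{q(1-q')}+\sqrt{q'(1-q)}}\ge\big|\sqrt q-\sqrt{q'}\big|. \tag{12}$$

Put $\Pi=q_1\cdots q_k$. By Proposition 3(b), the law of $(n_i)_{i>k}$ under $\mathsf V\mu$ has density $(1+\lambda\Pi)/z_V(\mu)$ relative to its law under $\mu$. The new coordinate has conditional cover ratio $1/(1+\lambda\Pi)$.

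Let $\Delta_0$ be the value of $\Delta$ for the new coordinate under $\mathsf V\mu$. The factors $1+\lambda\Pi$ cancel, and so

$$z_V(\mu)\,\Delta_0=\sqrt\lambda\,\big\|\sqrt\Pi-\sqrt{\Pi'}\big\|_{L^2(\mu\otimes\mu)}\le\sqrt\lambda\sum_{j\le k}\Delta_j\prod_{l\le k,\ l\ne j}\big(\operatorname{ess\,sup}q_l\big)^{1/2}.$$

The inequality follows by telescoping the product and applying Eq. (12).

Put $w_a^{(j)}=e^{y/2}\prod_{l\le k,\,l\ne j}\bar u_{l,a}$. The function $x\mapsto x^m$ is subadditive. In particular, when $r=2$ we have $z_V(\mu^2)^m\le1+(w_2^{(j)})^2$ for every $j$. Therefore

$$\Delta_0^m\prod_az_V(\mu^a)^m\le\sum_{j\le k}\Delta_j^m\,w_1^{(j)}\big[1+(w_2^{(j)})^2\big].$$

By de Finetti's theorem, the vectors $(\Delta_i,\bar u_{i,1},\dots,\bar u_{i,r})$ are independent and identically distributed given their limiting empirical law. By Proposition 3(c), Eq. (10) applies conditionally. Since the normalization of $\mathsf V\mathbb P$ is at least one,

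$$\mathbb E_{\mathsf V\mathbb P}\,\Delta_1^m\le K^{-1/4}\,\mathbb E_{\mathbb P}\,\Delta_1^m.$$

Take the supremum over $\mathbb P\in\mathfrak L$. Since $\mathsf V\mathfrak L=\mathfrak L$, the supremum of $\mathbb E_{\mathbb P}\Delta_1^m$ is zero. By Eq. (12) every $q_i$ is constant, and Proposition 3(b) completes the proof. ∎

### D. Type-I stability

Define $D(Q,Q')=\sup_\psi|Q(\psi)-Q'(\psi)|$, where the supremum is over $C^1$ functions on $[0,1]^r$ with $|\psi|\le1$ and $|\partial_a\psi|\le1$.

The map $\mathcal F_r$ responds strongly to changes in the moments $Q(u_a^2)$, but this response has a restoring sign. We separate it from the rest of the map, which contracts.

**Proposition 5.** *Let $Q$ and $Q'$ be admissible, with $Q'=\mathcal F_rQ'$. Then $D(Q,Q')=O\big(D(Q,\mathcal F_rQ)\big)$, with an absolute implied constant. In particular, $\mathcal F_r$ has at most one admissible fixed point.*

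*Proof.* We write the proof for $r=2$. For $r=1$, omit the second coordinate. Put $e_1=(0,1)$, $e_2=(1,0)$ and $h_a=h(w_a)$. For a test function $\psi$, define

$$\Psi(w_1,w_2)=h_1^2h_2^2\,\psi(1/h_1,1/h_2)-\sum_a\psi(e_a)\,w_a^2.$$

Its first derivative is

$$\partial_1\Psi=\big[(h_1^2)'-2w_1\big]h_2^2\psi-h_1'h_2^2\,\partial_1\psi+2w_1\big[h_2^2\psi-\psi(e_1)\big].$$

By Eq. (8), the last bracket has absolute value at most $2w_2^2+1/h_1$. Hence

$$|\partial_1\Psi|\le5(1+w_2^2+w_1w_2^2),$$

and the symmetric bound holds for $\partial_2\Psi$.

Replace the laws of the $k$ inputs from $Q$ to $Q'$, one at a time. By Eq. (10), the average of $\Psi$ over the other inputs has partial derivatives at most $5K^{-5/4}$ in the input being replaced. Thus $\mathbb E\Psi$ changes in total by at most $5K^{-1/4}D(Q,Q')$.

Put $\eta=K^{-1/4}D(Q,Q')+D(Q,\mathcal F_rQ)$. Let

$$d_a=e^y\big[Q(u_a^2)^k-Q'(u_a^2)^k\big]$$

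be the difference between the two values of $\mathbb Ew_a^2$. We have shown that

$$Z(Q)\,Q(\psi)-Z(Q')\,Q'(\psi)=\sum_a\psi(e_a)\,d_a+O(\eta).$$

Subtracting $Q'(\psi)$ times the same identity for the constant function $1$ gives

$$Z(Q)\,(Q-Q')(\psi)=\sum_a\big[\psi(e_a)-Q'(\psi)\big]d_a+O(\eta). \tag{13}$$

Assume without loss of generality that $|d_1|\ge|d_2|$. Apply Eq. (13) to $\psi=u_1^2/2$ and multiply by two:

$$Z(Q)\,(Q-Q')(u_1^2)+Q'(u_1^2)\,d_1=\big[1-Q'(u_1^2)\big]d_2+O(\eta).$$

The two terms on the left have the same sign. The fixed-point equation gives $Q'(u_1^2)\ge1/Z(Q')\ge2/3$. Therefore $\frac23|d_1|\le\frac13|d_1|+O(\eta)$, and both $d_a$ are $O(\eta)$.

Equation (13) now yields $D(Q,Q')=O(\eta)$. For large $K$, the term $K^{-1/4}D(Q,Q')$ in $\eta$ is absorbed into the left side. ∎

## V. FREE ENERGY AND COMPLEXITY OF THE RANDOM REGULAR GRAPH

### A. The first two moments

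Let $\mathbb P\in\mathfrak L$. By Proposition 4, $\boldsymbol\mu$ is determined by the exchangeable sequence $(\bar u_{i,a})$. Let $Q$ be the limiting empirical law of this sequence. It is admissible by Proposition 3(c).

Adding a vertex changes only finitely many terms of the sequence, so it preserves $Q$. Given $Q$, the first term under $\mathsf V\mathbb P$ has law $\mathcal F_rQ$. But $\mathsf V\mathbb P\in\mathfrak L$ is exchangeable, so this conditional law also equals $Q$. The reweighting factor is positive, and hence $Q=\mathcal F_rQ$ holds $\mathbb P$-almost surely.

For $r=1$ this proves that an admissible solution $Q_m$ exists, and Proposition 5 shows that it is unique. For $r=2$, the product $Q_m\otimes Q_m$ is an admissible fixed point, so $Q=Q_m\otimes Q_m$.

It follows that the two ratios in Proposition 3(a) tend to $Z_e^r$ and $Z_c^r$, evaluated at $Q_m$, as $N\to\infty$ and then $M\to\infty$. One passes from $(N,M)$ to $(N+2,M)$ by cutting $K-2$ edges and adding two vertices. Also, $A_r(N,M)$ and $A_r(N,0)$ differ by a bounded factor for fixed even $M$. Multiplying the ratios and then letting $M\to\infty$, we obtain

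$$\lim_{N\to\infty}\frac1N\log A_r(N,0)=r\Big[\log Z_c-\frac{K-2}2\log Z_e\Big]=r\,\Phi(m),\qquad r=1,2. \tag{14}$$

For the last equality, note that Eq. (4) implies, for every $\pi$,

$$\mathbb E(1+\pi x)^m=Z_c\int\big[1-(1-\pi)(1-\pi')\big]^m\,Q_m(d\pi'). \tag{15}$$

Integrating over $\pi$ gives $Z_v=Z_cZ_e$.

The macrostates do not depend on $m$, so Eq. (14) shows that $\Phi$ is convex.

It remains to prove differentiability, and here constants may depend on $K$ and $\beta$. The map $\mathcal F_1$ is Lipschitz in $m\in I$, and admissibility in the variable $u$ does not involve $m$. By Proposition 5, $Q_m$ and $Q_{m'}$ are at Wasserstein distance $O(|m-m'|)$ in the variable $u$, and hence also in $\pi$.

By Eq. (15), the first variation of $\mathcal P(m,\cdot)$ vanishes at $Q_m$. The integrands in Eq. (5) are smooth for $\pi_j\in[1/(1+\lambda),1]$, and so

$$\mathcal P(m,Q_{m'})-\mathcal P(m,Q_m)=O(|m-m'|^2).$$

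Thus $\Phi'(m)=\partial_m\mathcal P(m,Q)|_{Q=Q_m}$, which is continuous in $m$. This proves Theorem 1(a).

### B. The Parisi parameter at large connectivity

For the solution $Q_m$, put $b=\mathbb Ex^m=\mathbb Ew_1^2$. Equation (4) gives

$$Q_m(\pi^m)=1/Z_c,\qquad Q_m\big((1-\pi)^m\big)=b/Z_c,\qquad b=e^yZ_c^{-k}.$$

Since $1+w^2-w\le h(w)^2\le1+w^2$, Eq. (10) gives $b-K^{-5/4}\le Z_c-1\le b$. In particular $(Z_c-1)Z_c^k\le e^y$, so $Z_c-1\le b_0\le b$, with $b_0$ as in Eq. (3). Both $Z_c-1$ and $b$ therefore equal $b_0+O(K^{-5/4})$.

Concavity and subadditivity of $x\mapsto x^m$ give

$$(1-\pi_1^m)(1-\pi_2^m)\le1-\big[1-(1-\pi_1)(1-\pi_2)\big]^m\le(1-\pi_1)^m(1-\pi_2)^m.$$

Hence $(1-1/Z_c)^2\le1-Z_e\le(b/Z_c)^2$. As $Kb_0=(2+t+o_K(1))L$, Eq. (14) yields

$$\Phi(m)=\phi_{RS}(y)+O(LK^{-5/4}), \tag{16}$$

uniformly in $\beta$.

For $|t|\le2\varepsilon_0$, differentiating Eq. (3) gives $\phi_{RS}'=b_0/(1+2b_0)$ and $\phi_{RS}''=(1+o_K(1))/K$. Moreover,

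$$y=\log b_0+Kb_0+o_K(1),\qquad\phi_{RS}-y\phi_{RS}'=b_0\big[1-\log b_0-Kb_0/2+o_K(1)\big].$$

The last function has derivative $-y\phi_{RS}''<0$. It vanishes at a point $y_0=\log(e^2K/2L)+o_K(1)$. Consequently $(\phi_{RS}/y)'$ lies between two positive absolute multiples of $(y-y_0)/(KL)$.

Let $y_1=\min(\beta,y_0)$. On $\beta I$, the function $\phi_{RS}(y)/y$ exceeds its value at $y_1$ by at least a constant times $(y-y_1)^2/(KL)$. By Eq. (16), every minimizer $m^*$ satisfies

$$(m^*\beta-y_1)^2=O(LK^{-1/4}).$$

This excludes the endpoints $t=\pm2\varepsilon_0$, so $m^*$ is interior or equals $1$. Since $(\Phi/m)'=-\Sigma/m^2$, Theorem 1(c) follows.

### C. Typical graphs

We use the following facts from Appendix A. With high probability the graph is *good*. In a good graph, macrostates have diameter at most $\rho$ and mutual distance at least $1.9$. Under the reweighted law, with high probability the graph is good and the macrostate is *tame*. A tame macrostate has all but a fraction $o(1)$ of its weight in $\Omega_1$.

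*Proof of Theorem 2.* We have $\mathcal N\le Y_1e^{-mN(\Phi'(m)-\epsilon)}$. The upper bound follows from Eq. (14) and Markov's inequality.

For the lower bound, apply Eq. (14) at parameters on both sides of $m$. Chernoff's bound shows that $N^{-1}\log\Xi(\gamma)\to\Phi'(m)$ in probability under $P_{N,0}$.

Let $\epsilon_N\to0$ sufficiently slowly. On good graphs, let $X$ count the tame macrostates with $|N^{-1}\log\Xi(\gamma)-\Phi'(m)|\le\epsilon_N$. On other graphs put $X=0$. Equation (14) gives

$$\mathbb EX=e^{N\Sigma(m)+o(N)},\qquad\mathbb EX(X-1)\le e^{2N\Sigma(m)+o(N)}.$$

Since $\Sigma(m)\ge0$, the Paley–Zygmund inequality gives $\Pr(X\ge\mathbb EX/2)\ge e^{-o(N)}$.

We raise this probability by concentration, following an idea of Frieze [24]. The least number of switchings needed to reach the event $\{X\ge\mathbb EX/2\}$ changes by at most one under a switching. It therefore has Gaussian tails on the scale $\sqrt{KN}$ (Theorem 2.19 of Ref. [22]). It vanishes with probability at least $e^{-o(N)}$, so it is $o(N)$ with high probability.

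Thus, with high probability, $G$ is good and agrees outside a set $U$ of $o(N)$ vertices with a graph $G'$ for which $X\ge\mathbb EX/2$. Each counted macrostate $\gamma'$ of $G'$ gives a family

$$\{\tau\setminus U:\ \tau\in\gamma'\cap\Omega_1\}\subset\Omega_2(G).$$

This family has diameter at most $\rho$ and weight at least $\frac12(1+\lambda)^{-|U|}\,\Xi(\gamma')$. Different families are at distance greater than $1$, so they lie in different macrostates of $G$. This proves the lower bound. ∎

*Proof of Theorem 1(b).* By subadditivity,

$$\Xi^m\le Y_1+\sum_{\tau\notin\Omega_2}e^{y|\tau|},$$

where the sum is over independent sets. Lemma A1 gives $\mathbb E\,\Xi^m\le2A_1(N,0)$. Markov's inequality at $m=m^*$ proves the upper bound in Eq. (7).

For the lower bound, Theorem 2 gives $N^{-1}\log\Xi\ge\Sigma(m)+\Phi'(m)-2\epsilon$ with high probability, at every interior $m$ with $\Sigma(m)\ge0$. If $m^*$ is interior, take $m=m^*$, where $\Sigma+\Phi'=\Phi(m^*)/m^*$. If $m^*=1$, then $\Sigma\ge0$ on all of $I$, because convexity of $\Phi$ makes $\Sigma$ non-increasing. Letting $m\uparrow1$ gives $\Sigma+\Phi'\to\Phi(1)$. ∎

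### D. The zero-temperature limit

Since $K_0$ does not depend on $\beta$, we may let $\beta\to\infty$ at fixed $K$ and $y$. Then $m\to0$ and $h(w)=(1+O(m))\max(1,w)$.

For $h=\max(1,w)$, the map $\mathcal F_1$ has a two-point fixed point. It gives $u=e^{-y/2}$ probability $\xi$ and $u=1$ probability $1-\xi$, where

$$\xi=\frac{e^y(1-\xi)^k}{1+(e^y-1)(1-\xi)^k}.$$

The root satisfies $\xi\ge0.95\alpha$, so this law is admissible. By Proposition 5, $Q_m$ converges to it in the variable $u$, uniformly in $y$. Also $(\pi_1+\pi_2-\pi_1\pi_2)^m=(1+O(m))\max(u_1,u_2)^2$.

The independence ratio differs from $(\beta N)^{-1}\log\Xi$ by at most $\beta^{-1}\log2$. By Theorem 1, its limit is therefore

$$\min_{|y/L-1|\le2\varepsilon_0}\ \frac1y\Big\{\log\big[1+(e^y-1)(1-\xi)^K\big]-\frac K2\log\big[1-(1-e^{-y})\xi^2\big]\Big\}.$$

This recovers the ground-state density found in Ref. [10].

## VI. CONCLUSION

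On random regular graphs of sufficiently large degree, the 1RSB solution gives the exact free energy of the VC problem throughout the glass phase. Further steps of symmetry breaking cannot improve it at any temperature. Its complexity counts the macrostates in the range stated in Theorem 2. Both types of stability follow from the single estimate (10), in which the temperature enters only through $y=m\beta$.

Our constant $K_0$ is very large, and the proof gives no information about degree $20$, which was simulated in Ref. [6]. In view of Ref. [11], it is natural to ask whether the 1RSB free energy is exact throughout the glass phase for every $K\ge20$. Poisson random graphs are not covered either, because the reweighting in Eq. (11) would alter their degree distribution.

## APPENDIX A: GEOMETRY OF THE MACROSTATES

Fix $M$ and put $\Lambda=e^{\alpha LN}$. A graph with vertex set $V$ is *good* if it has the following two properties.

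- **(G1)** Any $\sigma,\tau\in\Omega_3$ satisfy $\|\sigma\cap\tau\|\le\rho$ or $\|\sigma\triangle\tau\|\le\rho$.
- **(G2)** If $\sigma\in\Omega_3$ and $B\subset V\setminus\sigma$ has $\rho\le\|B\|\le2\rho$, then $|\partial B\cap\sigma|>10|B|$.

In a good graph, distances within $\Omega_3$ are at most $\rho$ or at least $1.9$. This gives the diameter and separation bounds used in Sec. V C.

Let $\hat\gamma$ be the family of independent sets, of any size, within distance $1/10$ of a macrostate $\gamma$. We call $\gamma$ *tame* if

$$\Xi(\hat\gamma\setminus\Omega_1)\le e^{-\sqrt N}\,\Xi(\gamma).$$

Since $\hat\gamma\cap\Omega_1\subset\gamma$, a tame macrostate has $\Xi(\hat\gamma\setminus\gamma)\le e^{-\sqrt N}\Xi(\gamma)$. A tuple $(G,\gamma_1,\dots,\gamma_r)$ is *proper* if $G$ is good and every $\gamma_a$ is tame.

**Lemma A1.** *The graph $\mathcal G_{N,M}$ is good with high probability. For $r=1,2$, the tuple is proper with $P_{N,M}$-probability $1-o(1)$. Furthermore,*

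$$\mathbb E\sum_{\tau\text{ independent},\ \tau\notin\Omega_1}e^{y|\tau|}=o\big(A_1(N,M)\big).$$

*Proof.* Split the vertices into a bounded number of classes, with proportions $p$. By counting pairings and applying Stirling's formula, a feasible symmetric empirical law $\nu$ of the classes at the two ends of an edge has probability

$$\exp\Big[-\frac{KN}2\,\mathrm{KL}(\nu\,\|\,p\otimes p)+o(N)\Big]. \tag{A1}$$

Here KL is the relative entropy. If $\nu$ vanishes on a set $\mathcal R$ of pairs of classes, then

$$\mathrm{KL}(\nu\,\|\,p\otimes p)\ge-\log[1-(p\otimes p)(\mathcal R)]\ge(p\otimes p)(\mathcal R).$$

There are at most $(e/\alpha x)^{\alpha xN}\le\Lambda^{x+o_K(1)}$ vertex sets $B$ with $\|B\|=x$. Consider families of at most $15$ disjoint sets with normalized sizes $x_i$, with no edges between sets $i$ and $j$ for $(i,j)$ in a symmetric relation $\mathcal R$. Since $K\alpha^2/2=\alpha L$, the expected number of such families is at most

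$$\Lambda^{\sum_ix_i-\sum_{(i,j)\in\mathcal R}x_ix_j+o_K(1)}. \tag{A2}$$

This bound is uniform in the sizes, and summing over sizes costs only a polynomial factor. Below, "exponent" means the exponent of $\Lambda$, up to $o_K(1)$.

*Good graphs.* By Eq. (A2), pairs of independent sets with normalized sizes $s_1,s_2$ and normalized overlap $x$ have exponent at most

$$s_1(1-s_1)+s_2(1-s_2)-x(1-x). \tag{A3}$$

A violation of (G1) has $\rho\le x\le1-\rho/3$, so its exponent is at most $-\rho/4$.

In a violation of (G2) with $\|\sigma\|=s$ and $\|B\|=x$, the set $B$ has no edges to a subset of $\sigma$ of normalized size at least $s-10x$. The exponent is at most

$$s(1-s)+x-2x(s-10x)\le-\rho/2.$$

The graph therefore fails to be good with probability at most $\Lambda^{-\rho/5}$.

*Fourth moments.* Apply Eq. (A2) to the Venn diagram of four independent sets with normalized sizes in $[1-\eta,1+\eta]$. Each cell lies in one of the four sets and has no edges to that set. The exponent is thus at most $\eta\sum_ix_i\le4\eta(1+\eta)$. In particular, $\mathbb E|\Omega_2|^4\le\Lambda^{9\delta}$.

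*A lower bound on $A_r$.* Let $R$ count the ordered pairs of disjoint independent sets with $\lfloor\alpha N\rfloor$ vertices each. The preceding estimate gives $\mathbb ER^2\le\Lambda^{o_K(1)}$.

Call the two sets classes $1$ and $2$, and the remaining vertices class $0$. In Eq. (A1) take, up to rounding,

$$\nu_{11}=\nu_{22}=0,\quad\nu_{12}=\alpha^2,\quad\nu_{10}=\nu_{20}=\alpha-\alpha^2,\quad\nu_{00}=1-4\alpha+2\alpha^2.$$

Its relative entropy is $2\alpha^2+O(\alpha^3)$. There are $\Lambda^{2+o_K(1)}$ choices of the two sets, so $\mathbb ER\ge\Lambda^{-o_K(1)}$.

By the second moment inequality and the bound on graphs that are not good, with probability at least $\Lambda^{-o_K(1)}$ the graph is good and $R>0$. The two sets then lie in distinct macrostates. Hence

$$A_r(N,M)\ge\Lambda^{r(1+t)-o_K(1)}. \tag{A4}$$

*Tuples that are not proper.* By subadditivity, $Y_r\le|\Omega_2|^r\Lambda^{r(1+t+3\delta)}$. By the Cauchy–Schwarz inequality, graphs that are not good contribute at most $\Lambda^{r(1+t)+11\delta-\rho/10}$ to $A_r$. This is negligible by Eq. (A4).

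If $\gamma$ is not tame, then

$$\Xi(\gamma)^m\le e^{\sqrt N}\sum_{\tau\in\hat\gamma\setminus\Omega_1}e^{y|\tau|}.$$

In a good graph the families $\hat\gamma$ are disjoint. A member of $\hat\gamma$ has normalized overlap less than $1$ with any member of another macrostate, so the last term of Eq. (A3) can be dropped. The contribution of good graphs with $\gamma_1$ not tame therefore has exponent at most the maximum of

$$\sum_{a\le r}s_a(2+t-s_a)=r(1+t)+\sum_{a\le r}\big[t(s_a-1)-(s_a-1)^2\big]$$

over $|s_1-1|\ge\delta$. Since $|t|\le\delta/4$, this maximum is at most $r(1+t)-\delta^2/2$. The contribution is negligible by Eq. (A4), and the same holds for $\gamma_2$. The computation with $r=1$ also proves the last assertion of the lemma. ∎

The next lemma replaces the freezing of vertices at zero temperature. It combines a core construction, of the kind used at positive temperature in Ref. [25], with a Peierls argument.

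**Lemma A2.** *Let $G$ be good, let $\gamma$ be tame, and let $\sigma\in\gamma$. There is a set $C\subset\sigma$ with $\|\sigma\setminus C\|\le10\rho$ and $\|V\setminus(\sigma\cup\partial C)\|\le\rho$ such that the following holds. If $\tau$ has law $\mu_\gamma$ and the event $\mathcal E$ depends only on vertices at distance greater than $\ell$ from $v$, then*

$$\mu_\gamma(v\in\tau,\ \mathcal E)\le2\lambda^{-6}\mu_\gamma(\mathcal E)+o(1)\qquad\text{for }v\in\partial C, \tag{A5}$$

$$\mu_\gamma(v\notin\tau,\ \mathcal E)\le2\lambda^{-1}\mu_\gamma(\mathcal E)+o(1)\qquad\text{for }v\in C. \tag{A6}$$

*The errors vanish uniformly as $N,\ell\to\infty$.*

*Proof.* Choose $B_0\subset V\setminus\sigma$ maximal under inclusion, subject to $\|B_0\|\le2\rho$ and $|\partial B_0\cap\sigma|\le10|B_0|$. By (G2), $\|B_0\|<\rho$. Put $C=\sigma\setminus\partial B_0$.

By maximality, every non-empty $B\subset V\setminus(\sigma\cup B_0)$ with $\|B\|\le\rho$ satisfies

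$$|\partial B\cap C|>10|B|. \tag{A7}$$

Taking $B$ to be a single vertex shows that $\partial C=V\setminus(\sigma\cup B_0)$. This proves both size bounds.

Let $\tau\in\gamma$. Link two vertices of $\tau\cap\partial C$ if they have a common neighbor in $C$, and call the connected components *contours*. A contour $B$ lies in $\tau\setminus\sigma$, so $\|B\|\le\rho$. The set

$$\tau'=(\tau\setminus B)\cup(\partial B\cap C)$$

is independent, because every neighbor in $\tau$ of an added vertex belongs to $B$. It is no farther from $\sigma$ than $\tau$ is, so $\tau'\in\hat\gamma$. By Eq. (A7), $|\tau'|\ge|\tau|+9|B|$. For fixed $B$, the map $\tau\mapsto\tau'$ is injective.

Consequently, if $\mathcal E$ does not depend on the vertices of $B\cup\partial B$,

$$\mu_\gamma(B\text{ is a contour},\ \mathcal E)\le\lambda^{-9|B|}\big[\mu_\gamma(\mathcal E)+e^{-\sqrt N}\big].$$

At most $(eK^2)^j\le\lambda^{3j}$ possible contours of size $j$ contain $v$. Sum the last inequality over $j\le\ell/2$, and use it without $\mathcal E$ for $j>\ell/2$. This proves Eq. (A5).

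Now let $v\in C$ and $v\notin\tau$. Either some neighbor of $v$ belongs to $\tau$, or $\tau\cup\{v\}\in\hat\gamma$. These cases contribute at most $2K\lambda^{-6}\mu_\gamma(\mathcal E)+o(1)$ and $\lambda^{-1}\mu_\gamma(\mathcal E)+o(1)$, respectively. This proves Eq. (A6). ∎

## APPENDIX B: PROOF OF THE CAVITY RELATIONS

We prove Proposition 3.

**Local changes of the graph.** Suppose that $G$ and $G'$ coincide after deleting a set $U$ of boundedly many vertices, and that $G$ is good. Deleting $U$ maps $\Omega_2(G)\cup\Omega_2(G')$ into $\Omega_3(G)$. Distances in this union are therefore at most $2\rho$ or at least $1.8$. Each resulting class contains at most one macrostate of each graph. We call two macrostates in the same class *partners*.

Let $\gamma$ be a tame macrostate of $G$, and choose $\sigma\in\gamma\cap\Omega_1$. Since $\sigma\setminus U\in\Omega_2(G')$, the macrostate $\gamma$ has a partner $\gamma'$. Put

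$$\mathcal B=\{\tau:\ \|(\tau\triangle\sigma)\setminus U\|\le1/20\}.$$

Then $\gamma=\mathcal B\cap\Omega_2(G)$ and $\gamma'=\mathcal B\cap\Omega_2(G')$. Write $\Xi_G(\mathcal B)$ and $\Xi_{G'}(\mathcal B)$ for the weights of the independent sets in $\mathcal B$. Because $\mathcal B$ does not constrain $U$, these two weights are within a factor $(1+\lambda)^{|U|}$ of each other.

Suppose that $\tau\in\mathcal B$ is independent in one of the two graphs but lies outside its $\Omega_2$. Then $\tau\setminus U\in\hat\gamma\setminus\Omega_1$. Tameness therefore gives

$$\Xi(\gamma)=(1+o(1))\,\Xi_G(\mathcal B),\qquad\Xi(\gamma')=(1+o(1))\,\Xi_{G'}(\mathcal B). \tag{B1}$$

In particular, the proper part of $Y_r(G)$ is at most a constant times $Y_r(G')$. The constant depends only on $\lambda$ and $|U|$.

**The vertex carrying a cavity.** Let $\mathcal S$ be the event that the vertex of cavity $1$ carries no loop and no other cavity. Before reweighting, $\Pr(\mathcal S^c)=O(1/N)$.

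Represent $\mathcal G_{N,M}$ by a uniform assignment of the half-edges to $M$ cavity slots and $(KN-M)/2$ pairs of slots. Condition on the vertex of cavity $1$ and on the slots of its $K$ half-edges. This determines whether $\mathcal S$ occurs. At most $K$ random transpositions turn the conditioned assignment into a uniform one, and they change the graph at boundedly many vertices.

The conditional expectation of the proper part of $Y_r$ is thus at most a constant times $A_r$. Together with Lemma A1, this gives $P_{N,M}(\mathcal S^c)=o(1)$.

**Part (a).** Joining cavities $1$ and $2$ of $\mathcal G_{N,M}$ produces $\mathcal G_{N,M-2}$ together with a uniformly chosen directed edge. Attaching a new vertex to cavities $1,\dots,k$ produces, up to relabeling, $\mathcal G_{N+1,M-k+1}$ conditioned on $\mathcal S$. Here the remaining half-edge of the new vertex becomes cavity $1$.

In either case, write $G$ and $G'$ for the graphs before and after the operation. Every proper tuple of either graph has a partner tuple in the other, and Eq. (B1) holds for each pair of partners involved.

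For the Gibbs measures restricted to $\mathcal B$, the operation is exactly $\mathsf O=\mathsf E$ or $\mathsf V$, and it multiplies the weight by exactly $z=z_E$ or $z_V$. These factors lie in $[(1+\lambda)^{-1},1+\lambda]$. By Lemma A1, the tuples not covered by this correspondence have negligible weight on both sides.

Let $A$ and $A'$ be the values of $A_r$ before and after the operation, and let $E'$ be the reweighted expectation after it. For every continuous $\Theta$ we obtain

$$A'\,E'\,\Theta(\boldsymbol\mu')=A\,E_{N,M}\Big[\Theta(\mathsf O\boldsymbol\mu)\prod_az(\mu^a)^m\Big]+o(A+A'). \tag{B2}$$

For the edge operation, the first two coordinates of $\boldsymbol\mu'$ are the ends of the chosen edge, and the integrand is zero when some $z_E$ vanishes.

Taking $\Theta=1$ proves the assertions about the ratios. The map $\mathsf V$ is continuous on laws, so Eq. (B2) and compactness give $\mathsf V\mathfrak L=\mathfrak L$.

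**Part (b).** With high probability the cavities lie on distinct vertices. Deleting one vertex from a member of $\gamma$ gives a member of $\hat\gamma$. In the limit, therefore,

$$\mu^a(n_i=1,\ \mathcal E)\le\lambda\,\mu^a(n_i=0,\ \mathcal E)$$

for every event $\mathcal E$ depending on the other coordinates. This gives the lower bound on $q_i^a$.

For finite $J$ with $i\notin J$, exchangeability shows that the expected squared $L^2(\mu^a)$ norm of $\mu^a(n_i=0\mid n_l,\ l\in J)$ depends only on $|J|$. By martingale convergence, it is the same for all infinite $J$ not containing $i$. By reverse martingale convergence, it is also the same for conditioning on $\mathcal T$. Two nested conditional expectations with equal norms coincide, which proves part (b).

**Part (c).** Call cavity $i$ *frozen* in $\mu^a$ if $q_i^a\le2/\lambda$ holds $\mu^a$-almost surely. Call it *blocked* in $\mu^a$ if $1-q_i^a\le\lambda^{-4}$ holds $\mu^a$-almost surely.

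Let $\nu$ be the limiting empirical law of the joint types of the cavities. Let $\nu_0$ be the frequency of cavities blocked in every $\mu^a$. Let $\nu_a$ be the frequency of those frozen in $\mu^a$ and, when $r=2$, blocked in the other measure.

Reweight $\mathbb P$ by $\prod_az_E(\mu^a)^m$. By Eq. (B2), the law of $\mathsf E\boldsymbol\mu$ is then a limit of laws in which coordinates $1$ and $2$ are the ends of a uniformly chosen edge.

Fix a proper tuple, with sets $C_a$ given by Lemma A2. By that lemma and (G1), a uniformly chosen directed edge has the following properties.

- For each $a$, with probability at least $(1-2\delta-12\rho)\alpha-o(1)\ge0.98\alpha$, its first end lies in $C_a$ and in $\partial C_{a'}$ for $a'\ne a$.
- With probability at least $1-5\alpha$, both ends lie in every $\partial C_a$.
- Its distance from the cavities tends to infinity in probability, since the degrees are bounded.

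Without their error terms, Eqs. (A5) and (A6) define closed sets of measures. The two probability bounds therefore pass to the limit, also after multiplication by any non-negative continuous function of the restriction of $\mathsf E\boldsymbol\mu$ to the coordinates $i\ge3$. Hence, conditionally on that restriction, coordinates $1$ and $2$ satisfy the corresponding inequalities with at least the stated probabilities.

By part (b), the restriction of $\mathsf E\mu$ to the coordinates $i\ge3$ has density proportional to $1-(1-q_1)(1-q_2)$ relative to that of $\mu$. This density is positive and $\mathcal T$-measurable. It does not change the type of any cavity $i\ge3$, so $\nu$ is a function of the restriction. Moreover,

$$\mathsf E\mu(n_1=0\mid n_i,\ i\ge3)\ge q_1,\qquad\mathsf E\mu(n_1=1\mid n_i,\ i\ge3)\ge\frac{1-q_1}{1+\lambda},$$

and likewise for coordinate $2$. An end satisfying Eq. (A6) under $\mathsf E\mu$ is thus frozen in $\mu$, and an end satisfying Eq. (A5) is blocked in $\mu$.

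Put $\zeta=\mathbb E_{\mathbb P}\big[\prod_az_E(\mu^a)^m\mid\nu\big]>0$. Under $\mathbb P$, the types of cavities $1$ and $2$ are independent given $\nu$. Since $z_E\le1$, we obtain almost surely

$$\nu_a\ge0.98\,\alpha\zeta,\qquad\nu_0^2\ge(1-5\alpha)\zeta.$$

If either cavity is blocked in every $\mu^a$, the reweighting factor is at least $1-2\lambda^{-4}$. Hence

$$\zeta\ge(1-2\lambda^{-4})\,\nu_0(2-\nu_0).$$

The bound on $\nu_0^2$ shows that $\nu_0>0$. Combining it with the last inequality gives $\nu_0\ge1-6\alpha$. Then $\zeta\ge0.99$, and so $\nu_a\ge0.97\alpha$.

A cavity frozen in $\mu^a$ has $\bar u_{i,a}\le2e^{-y/2}\le0.01$. The empirical mean of $\bar u_{i,a}$ is therefore at most $1-0.96\alpha\le\kappa$. When $r=2$, the cavities counted by $\nu_1$ and $\nu_2$ form disjoint sets, so the empirical mean of $\bar u_{i,1}\bar u_{i,2}$ is at most $1-1.92\alpha\le\kappa^2$. The empirical law is admissible. ∎

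## References

[1] M. Weigt and A. K. Hartmann, Phys. Rev. E **63**, 056127 (2001).

[2] M. Mézard and G. Parisi, Eur. Phys. J. B **20**, 217 (2001).

[3] H. Zhou, Eur. Phys. J. B **32**, 265 (2003).

[4] A. Montanari and F. Ricci-Tersenghi, Eur. Phys. J. B **33**, 339 (2003).

[5] O. Rivoire, G. Biroli, O. C. Martin, and M. Mézard, Eur. Phys. J. B **37**, 55 (2004).

[6] P. Zhang, Y. Zeng, and H. Zhou, Phys. Rev. E **80**, 021122 (2009), arXiv:0901.2635.

[7] J. Barbier, F. Krzakala, L. Zdeborová, and P. Zhang, J. Phys.: Conf. Ser. **473**, 012021 (2013).

[8] N. Bhatnagar, A. Sly, and P. Tetali, Electron. J. Probab. **21** (2016), arXiv:1405.6160.

[9] Z. Chen, C. Wang, and X. Zhang, *Zero-freeness for random regular graphs up to the replica symmetry breaking threshold*, arXiv:2610.40510.

[10] J. Ding, A. Sly, and N. Sun, Acta Math. **217**, 263 (2016).

[11] E. Csóka and V. Harangi, *The independence ratio of random regular graphs and the limits of factors of iid*, arXiv:2612.51040.

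[12] M. Bayati, D. Gamarnik, and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[13] M. Lelarge and M. Oulamara, J. Stat. Phys. **173**, 917 (2018).

[14] A. Coja-Oghlan and W. Perkins, Commun. Math. Phys. **372**, 441 (2019).

[15] OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026), github.com/openai/math.

[16] A. Sly, N. Sun, and Y. Zhang, Probab. Theory Relat. Fields **182**, 1 (2022).

[17] R. Monasson, Phys. Rev. Lett. **75**, 2847 (1995).

[18] A. Coja-Oghlan and C. Efthymiou, Random Struct. Algorithms **47**, 436 (2015).

[19] D. Gamarnik and M. Sudan, Ann. Probab. **45**, 2353 (2017).

[20] M. Aizenman, R. Sims, and S. L. Starr, Phys. Rev. B **68**, 214403 (2003).

[21] D. Panchenko, Ann. Probab. **41**, 1315 (2013).

[22] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics 1999 (Cambridge University Press, 1999), p. 239.

[23] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

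[24] A. M. Frieze, Discrete Math. **81**, 171 (1990).

[25] V. Bapst, A. Coja-Oghlan, and F. Raßmann, Ann. Appl. Probab. **26**, 1362 (2016).
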